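# Limits of Weighted Sampling for Two-Hop Node Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhao, Lui, Towsley and Guan estimate statistics of node pairs with a common neighbor by drawing a weighted node and then two of its neighbors. Their sample bound exceeds that of uniform sampling by a factor $\bar m$, the average number of common neighbors, which can be linear in the number $N$ of nodes. We ask how much of this overhead can be removed with full knowledge of the graph. If arbitrary weights may be placed on nodes and on their neighbor lists, the largest worst-case saving is polynomially equivalent to the inverse of the Ruzsa–Szemerédi density. It is therefore unbounded, but only $N^{o(1)}$. If the two endpoints may be drawn independently from arbitrary stored lists, near-linear storage reduces the overhead to $O(N^{1/4}\log^5N)$ on every graph. Even for these samplers, for every $\gamma>0$ there are graphs with polynomially large $\bar m$ on which storage times overhead is at least $\bar m^{1-\gamma}$ times the number of edges. The original method matches this up to a factor $O(\bar m^{\gamma})$. We also give corresponding lower bounds for every estimator of a worst-case pair property from non-adaptive draws of such samplers.

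**Additional Key Words and Phrases:** graph sampling, lower bounds, induced matchings, hypercontractivity

## 1. INTRODUCTION

Measurements of homophily often concern users who have a friend in common. Such pairs form a set $\mathbf S^{(2)}$ that may be far larger than the graph, so their statistics are estimated from samples.

Wang et al. [2015] propose independent weighted vertex sampling (IWVS) for this task. It draws a node $x$ of degree $d_x$ with probability proportional to $d_x(d_x-1)$ and returns two random neighbors. A pair then appears in proportion to its number of common neighbors, and the estimator divides by this number. By their Theorem 3.1, a frequency $\omega$ is estimated to relative error $\epsilon$ from
$$O\big(\bar m/(\omega\epsilon^2)\big)\tag{1}$$
draws. Their three Markov chain methods for $\mathbf S^{(2)}$ have the same stationary pair distribution.

Better weights can remove the factor $\bar m$ entirely. Take a clique on $N/2$ nodes and attach one leaf to each node. Here $\bar m=\Theta(N)$. A constant fraction of $\mathbf S^{(2)}$ involves a leaf, yet IWVS needs $\Theta(N)$ draws to see one such pair. Now let each clique node give its leaf $N$ times the weight of its other neighbors. The pair distribution becomes uniform up to a constant factor.

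A provider who holds the whole graph could search for such weights, or store other lists to draw from. We study how much can be gained in these two ways.

1) **Weights on nodes and neighbor lists.** The best worst-case overhead is $N\rho(N)^{\Theta(1)}$, where $\rho(N)$ is the extremal density in the Ruzsa–Szemerédi induced matching problem (Theorem 3.1). Every graph thus has weights with overhead $o(N)$. On some graphs with $\bar m=\Theta(N)$, however, no weights and no estimator improve (1) by more than $N^{o(1)}$ for a worst-case property (Theorem 3.2).

2) **Arbitrary stored lists.** Suppose the sampler picks a stored pair of weighted lists and draws one endpoint from each. Near-linear storage then gives overhead $O(N^{1/4}\log^5N)$ on every graph (Theorem 4.1). The dependence on $\bar m$ still cannot be reduced to any smaller power with near-linear storage (Theorem 4.2).

All bounds count draws and stored entries, not running time. The lower bounds allow unlimited preprocessing, but concern these classes of samplers and not arbitrary data structures. The estimation bounds assume that the draws do not depend on the property being measured, and that $\omega$ and $\epsilon$ lie in the range given in Section 2.

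Section 2 defines the model, and Sections 3 and 4 state the results. Section 5 applies them to existing methods. Section 6 discusses earlier work, and Section 7 lists open questions. The proofs are collected in the Appendix.

## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a simple undirected graph with $N$ nodes and maximum degree $\Delta\ge2$. Write $\Gamma(x)$ for the neighbors of $x$, and $m(u,v)=|\Gamma(u)\cap\Gamma(v)|$. The set $\mathbf S^{(2)}$ consists of the ordered pairs $[u,v]$ with $u\ne v$ and $m(u,v)\ge1$. Put
$$P=|\mathbf S^{(2)}|,\qquad M=\sum_x d_x(d_x-1),\qquad \bar m=M/P\le\Delta .$$

**Samplers.** A *table* is a pair $(a_z,b_z)$ of nonnegative functions on $V$, with supports $A_z$ and $B_z$. A *product sampler* is a finite family of tables. It returns $[u,v]$, for $u\neq v$, with probability
$$q(u,v)=\frac{Q(u,v)}{Z},\qquad Q(u,v)=\sum_z a_z(u)b_z(v),\qquad Z=\sum_{u\ne v}Q(u,v)>0.$$
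In other words, it chooses a table and draws the two endpoints independently, conditioned on their being distinct. Pairs outside $\mathbf S^{(2)}$ are allowed and are discarded.

The *size* of the sampler is $\sigma=\sum_z(|A_z|+|B_z|)$. It is *$t$-local* if its tables can be assigned to nodes, at most $t$ per node, so that a table assigned to $x$ has $A_z,B_z\subseteq\Gamma(x)$. *Local* means $1$-local.

**Overhead.** The overhead of $q$ is
$$R(q)=\max_{[u,v]\in\mathbf S^{(2)}}\frac1{P\,q(u,v)} .$$
This is the expected number of draws that rejection sampling needs for one uniform element of $\mathbf S^{(2)}$. If $Q\ge1$ on $\mathbf S^{(2)}$, then $R(q)\le Z/P$. IWVS is the local sampler with $a_x=b_x=\mathbf 1_{\Gamma(x)}$. It has size $4|E|$ and overhead at most $\bar m$.

**Estimation.** A property is a function $F:\mathbf S^{(2)}\to\{0,1\}$, and $\omega_F$ is its mean. A *procedure with budget $n$* knows $G$, makes $n$ draws, sees $F$ on the drawn pairs, and outputs a number. Each draw equals any given $[u,v]$ with probability at most $q(u,v)$, and may return nothing. The draws may be arbitrarily correlated, but their joint law does not depend on $F$.

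Let $n(q,\omega,\epsilon)$ be the least budget of a procedure that, for every $F$ with $\omega_F\ge\omega$, outputs a value in $(1\pm\epsilon)\omega_F$ with probability at least $2/3$. The argument of Wang et al. gives
$$n(q,\omega,\epsilon)=O\big(R(q)/(\omega\epsilon^2)\big).\tag{2}$$
Indeed, let $Y=1/(Pq)$ on $\mathbf S^{(2)}$ and $Y=0$ elsewhere. Then $\mathrm E[YF]=\omega_F$ and $\mathrm E[(YF)^2]\le R(q)\omega_F$. For independent draws, apply Chebyshev's inequality to the numerator and denominator of $\sum Y_iF_i/\sum Y_i$.

We call $(\omega,\epsilon)$ *admissible* if $0<\omega\le1/64$, $0<\epsilon\le1/10$ and $\omega\epsilon^2P\ge10$. Some condition like the last is needed, since $O(R(q)P\log P)$ independent draws reveal all of $F$.

## 3. SAMPLING WITH WEIGHTS ON NEIGHBOR LISTS

### 3.1. Uniform Sampling From $\mathbf S^{(2)}$

Let $R_{\rm loc}(N)$ be the maximum, over graphs on $N$ nodes, of the infimum of $R(q)$ over local samplers.

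A matching is *induced* if no other edge joins two of its endpoints. Let $\rho(N)N^2$ be the largest number of edges in a bipartite graph with $N$ nodes on each side whose edges can be partitioned into at most $N$ induced matchings. It is known that
$$e^{-O(\sqrt{\log N})}\le\rho(N)\le e^{-\Omega(\log^*N)} .$$
The lower bound is due to Ruzsa and Szemerédi [1978], using the construction of Behrend [1946]. They also proved $\rho(N)\to0$. The stated upper bound follows from the removal lemma of Fox [2011].

**THEOREM 3.1.** *There are absolute constants $c,C>0$ such that for all $N\ge3$,*
$$c\,N\rho(N)^2\le R_{\rm loc}(N)\le C\,N\rho(N)^{1/4}.$$
*In particular, $Ne^{-O(\sqrt{\log N})}\le R_{\rm loc}(N)\le Ne^{-\Omega(\log^*N)}$.*

The worst-case overhead of IWVS is $\Theta(N)$, by the example in Section 1. So determining the best saving from reweighting, up to a constant power, is the same problem as determining $\rho(N)$ up to a constant power.

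To see the connection, consider the pairs in $\Gamma(x)$ that have few common neighbors. If a few nodes touch all these pairs, those nodes can be given large weights. Otherwise the pairs contain a large matching, and two independent draws rarely hit a matching.

### 3.2. Estimating Statistics of $\mathbf S^{(2)}$

The lower bound in Theorem 3.1 uses a vanishing fraction of $\mathbf S^{(2)}$, which an estimator might ignore. The next theorem rules this out.

**THEOREM 3.2.** *There are a constant $C$ and infinitely many connected, non-bipartite graphs with $\bar m=\Theta(N)$ on which every $t$-local sampler satisfies, for all admissible $(\omega,\epsilon)$,*
$$n(q,\omega,\epsilon)\ge\frac{N^{1-C/\log\log N}}{t\,\omega\epsilon^2}.$$

On these graphs, (1) is optimal among local samplers up to a factor $\bar m^{o(1)}$, simultaneously in $\bar m$, $\omega$ and $\epsilon$.

## 4. SAMPLING WITH ARBITRARY TABLES

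### 4.1. A Polynomial Improvement

The barrier of Section 3 disappears once a table may merge several neighborhoods.

**THEOREM 4.1.** *Every graph has a product sampler of size $O(|E|\log^2N)$ and overhead*
$$O\big(\min\{N^{1/4},\Delta^{1/2}\}\log^5N\big).$$

By (2), this factor replaces $\bar m$ in (1). The proof divides the paths of length two into classes and gives four ways to cover each class by tables. The product of the four costs is small, so one of them is small.

### 4.2. A Trade-off Between Size and Overhead

A table for each pair gives overhead $1$ at size $2P$. One might hope that near-linear size always gives a smaller power of $\bar m$, such as $\sqrt{\bar m}$. It does not.

**THEOREM 4.2.** *For every $\gamma\in(0,1)$ there are $c>0$ and infinitely many connected graphs with $\bar m\ge|E|^c$ on which every product sampler of size $\sigma$ satisfies*
$$\sigma\cdot R(q)\ge|E|\,\bar m^{1-\gamma},$$
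*and, for all admissible $(\omega,\epsilon)$,*
$$\sigma\cdot n(q,\omega,\epsilon)\ge\frac{|E|\,\bar m^{1-\gamma}}{\omega\epsilon^2}.$$

IWVS has $\sigma R(q)\le4|E|\bar m$ on every graph, so the exponent of $\bar m$ is sharp. The hard graphs are Kronecker powers of a tree of depth two.

## 5. APPLICATIONS

Table I summarizes the worst case in terms of $N$.

*Table I. Worst-case overhead on graphs with $N$ nodes.*

| Sampler | Size | Overhead |
|---|---|---|
| IWVS | $O(\lvert E\rvert)$ | $\Theta(N)$ |
| Best local sampler | $O(\lvert E\rvert)$ | $N\rho(N)^{\Theta(1)}$ |
| Best product sampler | $O(\lvert E\rvert\log^2N)$ | between $N^{\Omega(1)}$ and $O(N^{1/4}\log^5N)$ |

Because correlated draws are allowed, Theorems 3.2 and 4.2 apply to the following methods, with every chain started in stationarity.

- **Weighted vertex sampling.** Any distribution on the middle node gives a local sampler, whether it is drawn directly or by Metropolis–Hastings.
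- **Walks on the line graph.** Give the edges positive weights $w$, and move to an adjacent edge with probability proportional to its weight. The resulting pair law is local, with $a_x(u)=b_x(u)=w_{ux}$. The neighborhood random walk of Wang et al. is the case $w\equiv1$. Its non-backtracking version has the same pair law.
- **Walks on $G$.** Take any Markov chain on $V$ that crosses an edge at every step, with transition matrix $T$ and stationary law $\pi$. Output the nodes before and after the current one whenever they differ. This is local, with $a_x(u)=\pi(u)T(u,x)$ and $b_x(v)=T(x,v)$.

The weights and transition probabilities may depend on the entire graph, and the last chain need not be reversible.

## 6. RELATED WORK

The bound (1) is due to Wang et al. [2015], who give no lower bound. Their method can be viewed as the union-of-sets scheme of Karp et al. [1989] applied to the sets $\Gamma(x)\times\Gamma(x)$. Cohen [1997] and Amossen et al. [2014] estimate the number of such pairs from a random sketch. A sketch supplies a limited batch of samples, whereas our samplers are fixed structures that supply any number of fresh draws. Hu and Huang [2026] study sampling from join-project queries, which include $\mathbf S^{(2)}$, and obtain lower bounds from communication complexity. Query lower bounds for sampling nodes and edges appear in [Chierichetti and Haddadan 2018; Tětek and Thorup 2022]. Our lower bounds charge nothing for access to the graph.

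The geometry behind Theorem 3.2 is taken from Alon et al. [2013, Section 2.1], who build on Fox and Loh [2012]. Our contribution there is its consequence for weighted samplers and estimators. Theorem 3.1 is similar in spirit to the equivalence between matching covers and Ruzsa–Szemerédi graphs of Goel et al. [2012]. The merged neighborhoods in Theorem 4.1 resemble the counting of two-step paths in [Alon et al. 2013, Section 3.2].

The size of a product sampler is the usual cost of a rectangle cover. Gaps between overlapping and disjoint covers are surveyed by Jukna and Sergeev [2013]. Theorem 4.2 also allows real weights, mass outside the target set and polynomial overhead. Mixtures of product distributions underlie the common information of Wyner [1975] and its relaxation by Gastpar and Sula [2019]. We use the standard tensorization of operator norms [Beckner 1975]. Hypercontractive trade-offs for list-based data structures are known in near neighbor search [Andoni et al. 2017]. We know of no earlier bounds on the best achievable overhead of these samplers for $\mathbf S^{(2)}$.

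## 7. CONCLUSIONS

Reweighting neighbor lists improves the worst case of IWVS by an unbounded but subpolynomial factor. General tables of near-linear size improve it polynomially in $N$, but cannot lower the exponent of $\bar m$.

Two questions remain open. The constant $c$ in Theorem 4.2 is small, and we do not know the true exponent in the last row of Table I. Also, the graphs in that theorem can be sampled coordinate by coordinate, so lower bounds for general data structures would need different examples.

## Appendix

We identify a set $U\subseteq\mathbf S^{(2)}$ with its 0–1 matrix. Let $\|U[A,B]\|$ be the spectral norm of its submatrix on $A\times B$. For a product sampler, put
$$\Lambda=\sum_z\|U[A_z,B_z]\|^2 .$$

**LEMMA A.1.** *We have $\sum_{[u,v]\in U}\sqrt{q(u,v)}\le2\sqrt\Lambda$. Hence $R(q)\ge|U|^2/(4P\Lambda)$.*

*Proof.* Fix $z$ and let $Z_z=\sum_{u\ne v}a_z(u)b_z(v)$. Choose a uniformly random subset $Y\subseteq V$, and put $a'=a_z\mathbf 1_Y$ and $b'=b_z\mathbf 1_{V\setminus Y}$. Each pair of distinct nodes lies in $Y\times(V\setminus Y)$ with probability $1/4$, so $\mathrm E[\|a'\|_1\|b'\|_1]=Z_z/4$. Therefore
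$$\sum_U\sqrt{a_z(u)b_z(v)}=4\,\mathrm E\sum_U\sqrt{a'(u)b'(v)}\le4\|U[A_z,B_z]\|\,\mathrm E\sqrt{\|a'\|_1\|b'\|_1}\le2\|U[A_z,B_z]\|\sqrt{Z_z}.$$
Since $\sum_zZ_z=Z$, subadditivity of the square root and Cauchy–Schwarz give
$$\sum_U\sqrt q\le2\sum_z\|U[A_z,B_z]\|\sqrt{Z_z/Z}\le2\sqrt\Lambda .$$
The second claim follows because $q\ge1/(PR(q))$ on $U$. ∎

**LEMMA A.2.** *If $|U|\ge P/4$ and $(\omega,\epsilon)$ is admissible, then $n(q,\omega,\epsilon)\ge|U|/(10^5\Lambda\omega\epsilon^2)$.*

*Proof.* Let $L$ be the set of pairs in $U$ with $\sqrt q\le4\sqrt\Lambda/|U|$. By Lemma A.1 and Markov's inequality, $|L|\ge|U|/2\ge P/8$. Moreover,
$$q(L)\le\frac{4\sqrt\Lambda}{|U|}\sum_L\sqrt q\le\frac{8\Lambda}{|U|}.$$

Put $\theta_0=16\omega\le1/4$ and $\theta_1=(1+6\epsilon)\theta_0$. Under hypothesis $j\in\{0,1\}$, let $F$ vanish outside $L$ and have independent Bernoulli($\theta_j$) values on $L$.

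By Chebyshev's inequality, $\omega_F\in(1\pm\epsilon)\theta_j|L|/P$ except with probability at most $1/(2\omega\epsilon^2P)\le1/20$. On this event $\omega_F\ge\omega$. So with probability at least $0.6$, a correct procedure outputs a value in
$$\big[(1-\epsilon)^2,\,(1+\epsilon)^2\big]\cdot\theta_j|L|/P .$$
The two intervals are disjoint, since $(1+\epsilon)^2<(1-\epsilon)^2(1+6\epsilon)$. The two laws of the procedure's observations thus have total variation distance at least $0.2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.08$.

The draws have the same law under both hypotheses, and they contain at most $nq(L)$ distinct pairs of $L$ in expectation. Each such pair contributes divergence at most
$$\frac{(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le768\,\omega\epsilon^2 .$$
Hence $768\,\omega\epsilon^2\cdot8n\Lambda/|U|\ge0.08$, which gives the claim. ∎

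For integers $g,s\ge2$, let $\Sigma=\{*\}\cup([g]\times[s])$ and $\Sigma_i=\{*\}\cup(\{i\}\times[s])$. Two symbols, possibly equal, are *compatible* if they lie in a common $\Sigma_i$. Let $W$ be the $\Sigma\times\Sigma$ matrix with entry $1/g$ at $(*,*)$, entry $1$ at all other compatible pairs, and $0$ elsewhere. Put $\kappa=\max_{f\ne0}\|Wf\|_4/\|f\|_{4/3}$.

**LEMMA A.3.** *For fixed $g$ and $p=1/s\to0$,*
$$\kappa^2\le(s+1)\big(1-2(1-1/g)p^2+o(p^2)\big).$$

*Proof.* We may take $f\ge0$ with $\|f\|_{4/3}=1$. Write $r_i=\sum_lf(i,l)^{4/3}$ and $f(*)^{4/3}=pz$. Then $f(*)=s^{1/4}pz^{3/4}$, and Hölder's inequality gives $\sum_lf(i,l)\le s^{1/4}r_i^{3/4}$. Thus $\|Wf\|_4^4\le s^2\Psi$, where
$$\Psi=\sum_{i=1}^g\big(r_i^{3/4}+pz^{3/4}\big)^4+p\Big(\sum_{i=1}^gr_i^{3/4}+\frac{pz^{3/4}}g\Big)^4 .$$

For each $p$, take a maximizer of $\Psi$ subject to $r_i,z\ge0$ and $\sum_ir_i+pz=1$. Assume that $r_1$ is the largest $r_i$, and put $r=\sum_{i\ge2}r_i$. Split $\Psi=T_1+T_2+T_3$ into the term $i=1$, the terms $i\ge2$, and the last term. The feasible point $r_1=1-p$, $z=1$ shows that the maximizer satisfies
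$$\Psi\ge1+2p-O(p^2).\tag{3}$$

*Locating the maximizer.* Since $pz^{3/4}\le p^{1/4}$, we have $\Psi\le\sum_ir_i^3+o(1)\le r_1^2+o(1)$. By (3), $r_1\to1$, so $r\to0$ and $pz\to0$. It follows that $T_3=p+o(p)$. Also,
$$T_2\le8r^3+8gp(pz)^3.\tag{4}$$

Let $\psi(z)=\frac14+\frac34z-z^{3/4}$. This function is convex and nonnegative, and it vanishes only at $z=1$. Put $\xi=\frac34r+p\psi(z)$, so that $\xi\to0$. By concavity,
$$r_1^{3/4}\le1-\tfrac34(r+pz).\tag{5}$$
Hence $T_1\le(1+p/4-\xi)^4=1+p-4\xi+O(p^2+\xi^2)$. By (4), $T_2=o(\xi)+o(p)$. Altogether,
$$\Psi\le1+2p-(4-o(1))\xi+o(p).$$
Comparison with (3) gives $\xi=o(p)$. Therefore $r=o(p)$ and $z\to1$.

*The second-order term.* By Hölder's inequality,
$$r_1^{3/4}+(pz)^{3/4}p^{1/4}\le(r_1+pz)^{3/4}(1+p)^{1/4}.$$
So $T_1\le(1-r)^3(1+p)\le1+p-r$. By (4), we now have $T_2=o(p^2)$. By (5) and $z\to1$,
$$T_3\le p\Big(1+\big(\tfrac1g-\tfrac34\big)p+o(p)+gr^{3/4}\Big)^4=p+\big(\tfrac4g-3\big)p^2+o(p^2)+O(pr^{3/4}).$$
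For any constant $C$, we have $\sup_{r\ge0}(Cpr^{3/4}-r)=O(p^4)$. Thus
$$\Psi\le1+2p+\big(\tfrac4g-3\big)p^2+o(p^2)=(1+p)^2\big(1-4(1-1/g)p^2+o(p^2)\big).$$
Multiplying by $s^2$ and taking square roots proves the lemma. ∎

### A.1. Proof of Theorem 3.1

Write $\rho=\rho(N)$.

*Lower bound.* Let $N'=\lfloor N/3\rfloor\ge N/5$. In a graph attaining $\rho$, add empty matchings so that there are exactly $N$. Keep $N'$ random nodes on each side and $N'$ random matchings. For some choice, at least $\rho N^2/125$ edges survive, and the surviving matchings are still induced.

Form $G$ on the kept nodes and one new node $x_j$ for each kept matching $I_j$. Its only edges join $x_j$ to the endpoints of the surviving edges of $I_j$. Add isolated nodes to reach $N$.

Let $U$ consist of the surviving matching edges, oriented from left to right. Then $U\subseteq\mathbf S^{(2)}$. Because the matchings are induced, $U[\Gamma(x_j),\Gamma(x_j)]$ is a matching and has norm at most $1$. No other neighborhood contains a pair of $U$. Hence $\Lambda\le N$ for every local sampler, and Lemma A.1 gives
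$$R(q)\ge\frac{(\rho N^2/125)^2}{4N^2\cdot N}=\Omega(\rho^2N).$$

*Upper bound.* Let $k=\lceil\rho^{-1/4}\rceil\le2\rho^{-1/4}$. If $\Delta\le N/k$, then IWVS has overhead at most $N/k$ and we are done. Assume $\Delta>N/k$.

Call a pair in $\mathbf S^{(2)}$ *rare* if it has at most $k$ common neighbors, and assign each rare pair to one of them. View the pairs assigned to $x$ as a bipartite graph between two copies of $V$. Let $I_x$ be a maximal matching in this graph. We claim that
$$\sum_x|I_x|\le ek\rho N^2.\tag{6}$$

Mark each node independently with probability $1/k$. Let $I_x'$ consist of the pairs in $I_x$ whose set of marked common neighbors is exactly $\{x\}$. A pair of $I_x$ belongs to $I_x'$ with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$.

The matchings $I_x'$ are edge-disjoint, and they are induced in their union. Indeed, suppose that $[u,v]\in I_y'$, where $u$ is a left endpoint and $v$ a right endpoint of $I_x'$. Then $x$ is a marked common neighbor of $u$ and $v$, so $x=y$. Thus $\sum_x|I_x'|\le\rho N^2$ always, and taking expectations proves (6).

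Let $C_x\subseteq\Gamma(x)$ be the set of nodes occurring in $I_x$, so that $|C_x|\le\min\{\Delta,2|I_x|\}$. Let $a_x=b_x$ equal $k^{1/2}$ on $C_x$ and $k^{-1/2}$ on $\Gamma(x)\setminus C_x$.

By maximality, a rare pair assigned to $x$ has an endpoint in $C_x$, so it receives weight at least $1$ from $x$. Any other pair in $\mathbf S^{(2)}$ receives at least $1/k$ from each of more than $k$ nodes. Hence $Q\ge1$ on $\mathbf S^{(2)}$. By (6),
$$Z\le2\sum_x\big(d_x^2/k+k|C_x|^2\big)\le2N\Delta^2/k+4ek^2\Delta\rho N^2 .$$
Since $P\ge\Delta(\Delta-1)\ge\Delta^2/2$ and $\Delta>N/k$,
$$R(q)\le Z/P\le4N/k+8ek^3\rho N=O(N\rho^{1/4}).\qquad∎$$

### A.2. Proof of Theorem 3.2

Fix an integer $J\ge3$ and put $h=J^4$. For independent uniform points $y,y'\in[J]^h$, the squared distance $\|y-y'\|^2$ has mean $\mu=h(J^2-1)/6>h$. Its variance is at most $hJ^4/4=h^2/4$. So, with probability at least $3/4$,
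$$\mu-h\le\|y-y'\|^2\le\mu+h.\tag{7}$$

The nodes of $G$ are the *centers* $x\in[2J]^h$ and the *outer nodes* $(y,i)\in[J]^h\times[2^{h+1}]$. Thus $N=3(2J)^h$, and there are $N/3$ centers. The centers form a clique. An outer node $(y,i)$ is adjacent to $x$ when $\|2y-x\|^2\le\mu+h$. There are no other edges.

Each $(y,i)$ is adjacent to the center $2y$, so $G$ is connected. The clique makes $G$ non-bipartite and gives $M=\Omega(N^3)$. Hence $\bar m=\Theta(N)$.

Let $U$ be the set of pairs $[(y,i),(y',i')]$ satisfying (7). The two nodes of such a pair are distinct, and the center $y+y'$ is adjacent to both. Thus $U\subseteq\mathbf S^{(2)}$ and
$$|U|\ge\tfrac34(2N/3)^2=N^2/3\ge P/4 .$$

Suppose a pair of $U$ lies in $\Gamma(x)$. The parallelogram law gives
$$4\|y+y'-x\|^2=2\|2y-x\|^2+2\|2y'-x\|^2-4\|y-y'\|^2\le8h .$$
The number of $w\in\mathbb Z^h$ with $\|w\|^2\le2h$ is at most $2^{2h}\big(\sum_{j\in\mathbb Z}2^{-j^2}\big)^h\le12^h$. So each row and column of $U[\Gamma(x),\Gamma(x)]$ has at most $12^h\cdot2^{h+1}$ ones, and its norm is at most $2\cdot24^h$.

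Neighborhoods of outer nodes contain no pairs of $U$. Every $t$-local sampler therefore has $\Lambda\le4t\cdot576^hN/3$. Lemma A.2 yields
$$n(q,\omega,\epsilon)\ge\frac{N}{4\cdot10^5\cdot576^h\,t\,\omega\epsilon^2}.$$
Finally, $\log N=\Theta(h\log J)$ and $\log\log N=\Theta(\log J)$, so $h=\Theta(\log N/\log\log N)$. ∎

### A.3. Proof of Theorem 4.1

We cover $\mathbf S^{(2)}$ by rectangles $A\times B$ and use the tables $(\mathbf 1_A,\mathbf 1_B)$. Then $Q\ge1$ on $\mathbf S^{(2)}$, so the overhead is at most the total area divided by $P$.

Put $\ell=1+\lfloor\log_2N\rfloor$. Let $D(u)=1+|\{v:[u,v]\in\mathbf S^{(2)}\}|$. For $i\ge1$, let $V_i=\{u:2^i\le D(u)<2^{i+1}\}$. Every endpoint of a pair in $\mathbf S^{(2)}$ lies in some $V_i$. The sum of $D$ over these nodes is at most $2P$, so $|V_i|\le2P/2^i$.

A *type* is a tuple $\tau=(i,j,\lambda,\lambda')$, where $\lambda,\lambda'\le N$ are powers of two. There are at most $\ell^4$ types. For a fixed type, put $A_x=\Gamma(x)\cap V_i$ and $B_x=\Gamma(x)\cap V_j$, and let
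$$X=\{x:\lambda\le|A_x|<2\lambda,\ \lambda'\le|B_x|<2\lambda'\},\qquad\sigma_\tau=\sum_{x\in X}(|A_x|+|B_x|).$$
It suffices to cover $\bigcup_{x\in X}A_x\times B_x$ for each type. We give four covers, with total areas $H_1,\dots,H_4$.

*Cover 1.* Use the rectangles $A_x\times B_x$ themselves. The size is $\sigma_\tau$, and $H_1\le4\lambda\lambda'|X|$.

*Cover 2.* Use the single rectangle $(\bigcup_{x\in X}A_x)\times(\bigcup_{x\in X}B_x)$. The size is at most $\sigma_\tau$, and $H_2\le|V_i||V_j|\le4P^2/2^{i+j}$.

*Cover 3.* For $w\in V_i$, consider the rectangle
$$\Big(\bigcup_{x\in X\cap\Gamma(w)}A_x\Big)\times\Big(\bigcup_{x\in X\cap\Gamma(w)}B_x\Big).$$
Each side has at most $D(w)<2^{i+1}$ nodes. Select each $w\in V_i$ independently with probability $\min\{1,\ln(4N)/\lambda\}$. With probability at least $3/4$, every $A_x$ with $x\in X$ contains a selected node. The selected rectangles then form a cover.

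Their expected total area is at most
$$\frac{\ln(4N)}{\lambda}\,|V_i|\,4^{i+1}\le\frac{8P\,2^i\ln(4N)}{\lambda},$$
and their expected size is at most
$$\frac{\ln(4N)}\lambda\sum_{x\in X}|A_x|(|A_x|+|B_x|)\le2\sigma_\tau\ln(4N).$$
By Markov's inequality, some outcome is a cover that exceeds neither bound by more than a factor $4$. It has size $O(\ell\sigma_\tau)$ and $H_3=O(\ell P2^i/\lambda)$.

*Cover 4.* The same construction with $w\in V_j$ has size $O(\ell\sigma_\tau)$ and $H_4=O(\ell P2^j/\lambda')$.

Multiplying the four bounds gives
$$H_1H_2H_3H_4=O(\ell^2P^4N).$$
Counting edges from $X$ gives $\lambda|X|\le\Delta|V_i|$ and $\lambda'|X|\le\Delta|V_j|$. Hence $H_1^2\le64\lambda\lambda'P^2\Delta^2/2^{i+j}$, and
$$H_1^2H_3H_4=O(\ell^2P^4\Delta^2).$$
The smallest of the four areas is therefore $O(\ell^{1/2}P\min\{N^{1/4},\Delta^{1/2}\})$. Taking this cover for every type proves the bound on the overhead.

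For given $x$, $i$ and $j$, at most one choice of $(\lambda,\lambda')$ has $x\in X$. So $\sum_\tau\sigma_\tau\le\sum_x2\ell d_x=4\ell|E|$, and the total size is $O(\ell^2|E|)$. ∎

### A.4. Proof of Theorem 4.2

Choose $g\ge2$ with $(1+4\ln g)/g<\gamma/2$. We will fix a large $s\ge g$ and then let $k\to\infty$. We use the notation of Lemma A.3, with $p=1/s$.

*The graph.* Let $G$ be the bipartite graph on $[g]^k$ and $\Sigma^k$ in which $x$ is adjacent to $u$ when $u_j\in\Sigma_{x_j}$ for all $j$. Every $x$ is adjacent to $(*,\dots,*)$, and every $u$ has a neighbor. So $G$ is connected, and $|E|=(g(s+1))^k$.

The number of ordered compatible pairs of symbols is
$$K=g(s+1)^2-(g-1)>gs^2 .$$
Two nodes of $\Sigma^k$ have a common neighbor exactly when they are compatible in every coordinate. Hence
$$P=K^k-(gs+1)^k+g^{2k}-g^k=(1+o(1))K^k .$$
The squared degrees sum to $(g(s+1)^2)^k$ on $[g]^k$, and to $(gs+g^2)^k$ on $\Sigma^k$. So $M=(1+o(1))(g(s+1)^2)^k$, and
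$$\bar m=(1+o(1))\beta^k,\qquad\beta=\frac{g(s+1)^2}{K}=\Big(1-\frac{1-1/g}{(s+1)^2}\Big)^{-1}.$$
Here $1<\beta\le1+p^2$. In particular, $\bar m\ge|E|^c$ for some $c=c(g,s)>0$ and all large $k$.

*Bounding $\Lambda$.* Let $U$ consist of the pairs of $\mathbf S^{(2)}$ inside $\Sigma^k$ that have at most $2k/K$ coordinates equal to $(*,*)$. Among all $K^k$ coordinatewise compatible pairs, the mean number of such coordinates is $k/K$. By Markov's inequality, $|U|\ge(1/2-o(1))K^k$. So $|U|\ge P/4$ for large $k$.

Entrywise, $U\le g^{2k/K}W^{\otimes k}$. We also have
$$\|W^{\otimes k}f\|_4\le\kappa^k\|f\|_{4/3}.$$
This follows by induction on $k$. Apply the bound for $W$ in one coordinate, exchange the $\ell_4$ and $\ell_{4/3}$ norms by Minkowski's inequality, and apply the inductive bound in the other coordinates.

A vector $f$ supported on $A$ satisfies $\|f\|_{4/3}\le|A|^{1/4}\|f\|_2$. By Hölder's inequality, all $A,B\subseteq V$ therefore satisfy
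$$\|U[A,B]\|^2\le g^{4k/K}\kappa^{2k}\sqrt{|A||B|}\le g^{4k/K}\kappa^{2k}\,\frac{|A|+|B|}2 .$$
Summing over the tables gives $\Lambda\le g^{4k/K}\kappa^{2k}\sigma/2$. Thus
$$\frac{\sigma|U|}{\Lambda}\ge(1-o(1))\,|E|\,\eta^k,\qquad\eta=\frac{K}{g(s+1)\,g^{4/K}\kappa^2}=\frac{s+1}{\kappa^2}\cdot\frac{g^{-4/K}}{\beta}.\tag{8}$$

*Choosing $s$.* As $s\to\infty$, we have $\ln\beta=(1-1/g)p^2+o(p^2)$. Lemma A.3 and $K>gs^2$ give
$$\ln\eta\ge\Big(2\big(1-\tfrac1g\big)-\big(1-\tfrac1g\big)-\tfrac{4\ln g}g-o(1)\Big)p^2=\Big(1-\tfrac{1+4\ln g}{g}-o(1)\Big)p^2 .$$
By the choice of $g$, we can fix $s$ so that
$$\ln\eta\ge(1-\gamma/2)p^2\ge(1-\gamma/2)\ln\beta .$$

Now $\eta^k/\bar m^{1-\gamma}\to\infty$ as $k\to\infty$. By (8), for all large $k$ every product sampler satisfies
$$\sigma|U|/\Lambda\ge10^5\,|E|\,\bar m^{1-\gamma}.$$
Since $|U|\ge P/4$, Lemma A.1 gives $R(q)\ge|U|/(16\Lambda)$, which proves the first inequality of the theorem. Lemma A.2 proves the second. ∎

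## References

N. Alon, A. Moitra, and B. Sudakov. 2013. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.* 15, 1575–1596.

R. R. Amossen, A. Campagna, and R. Pagh. 2014. Better size estimation for sparse matrix products. *Algorithmica* 69.

A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *Proceedings of SODA*.

W. Beckner. 1975. Inequalities in Fourier analysis. *Ann. of Math.* 102.

F. A. Behrend. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32.

F. Chierichetti and S. Haddadan. 2018. On the complexity of sampling vertices uniformly from a graph. In *Proceedings of ICALP*.

E. Cohen. 1997. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.* 55.

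J. Fox. 2011. A new proof of the graph removal lemma. *Ann. of Math.* 174.

J. Fox and P.-S. Loh. 2012. On a problem of Erdős and Rothschild on edges in triangles. *Combinatorica* 32.

M. Gastpar and E. Sula. 2019. Relaxed Wyner's common information. In *Proceedings of IEEE ITW*.

A. Goel, M. Kapralov, and S. Khanna. 2012. On the communication and streaming complexity of maximum bipartite matching. In *Proceedings of SODA*.

X. Hu and J. Huang. 2026. Towards output-optimal uniform sampling and approximate counting for join-project queries. Preprint.

S. Jukna and I. Sergeev. 2013. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.* 9.

R. M. Karp, M. Luby, and N. Madras. 1989. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10.

I. Z. Ruzsa and E. Szemerédi. 1978. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, Vol. II.

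J. Tětek and M. Thorup. 2022. Edge sampling and graph parameter estimation via vertex neighborhood accesses. In *Proceedings of STOC*.

P. Wang, J. Zhao, J. C. S. Lui, D. Towsley, and X. Guan. 2015. Unbiased characterization of node pairs over large graphs. *ACM Trans. Knowl. Discov. Data* 9.

A. D. Wyner. 1975. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
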